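# Which Tariffs Can Be Certified as Discrimination-Free? Insurer-Chosen Features in Pricing with Privatized Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the protocol of Zhang, Liu and Shi, an insurer sends features of its own choosing to a trusted third party (TTP). Using privatized sensitive attributes, the TTP fits one score per protected group and returns their weighted average as the discrimination-free premium. We ask which tariffs can come out of this protocol. We work at the population level, with an insurer that knows the population distribution and may randomize its features.

For linear scores, squared loss and a known noise rate, we determine the closure of the set of outputs. It is a convex set, and one feature per group suffices to reach all of it. If every group has near-anchor points and a nonconstant mean claim, the description becomes explicit and extends to logistic and Poisson regression: each group score need only be unbiased and not overconfident. For symmetric additive portfolios with two groups, we find a necessary and sufficient condition for a least-squares TTP to return the unawareness price exactly.

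When the noise rate is estimated from features supplied by the insurer, even these restrictions disappear. Under near-anchor and nondegeneracy conditions, a least-squares TTP can be made to return any tariff to all but an arbitrarily small fraction of policyholders.

*Keywords: Insurance pricing; Discrimination-free premium; Proxy discrimination; Trusted third party; Randomized response*

## 1 Introduction

An insurer that omits a protected attribute from its model can still charge for it through correlated rating factors. The discrimination-free premium of Lindholm et al. (2022) removes this effect, but computing it requires the attribute. Zhang, Liu and Shi (2025) address this difficulty by dividing the work. A TTP holds a privatized copy of the attribute. The insurer sends it claims and transformed rating factors, and the TTP returns a premium.

The transformation is unrestricted, and the TTP never sees the original rating factors. When the noise rate is unknown, the insurer also supplies the features from which that rate is estimated. The statistical guarantees of the protocol take these features as given. A regulator, however, is concerned with the premium as a function of the policyholder. This paper therefore asks: **what does the fact that a tariff was returned by the TTP tell us about the tariff?**

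It is clear that discarding information can change the premium. It is less clear how far the insurer can steer it, because the same features enter every group's regression and the TTP chooses all the coefficients. We make three contributions.

First, we determine the range of the protocol under a known noise rate. Theorem 4.1 gives its closure for least squares, with any number of groups and any strength of proxies. Theorem 4.3 adds logistic and Poisson regression under a near-anchor condition.

Second, we show when the insurer can obtain a chosen tariff exactly. Under a rank condition, every tariff uniformly close to the discrimination-free price is an output (Theorem 4.5). In symmetric additive portfolios, one decoy feature produces the unawareness price whenever any collection of features can, and we find the threshold (Theorem 4.6). For two groups with bounded mean claims, we also settle when a TTP with unrestricted scores can return that price (Theorem 4.8).

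Third, we show that an estimated noise rate can remove every restriction. Under Assumptions A and B below, an arbitrarily small underestimate of the probability of a truthful report puts every tariff within reach of a least-squares TTP. The insurer can cause such an underestimate, whereas an overestimate never has this effect (Theorem 4.7).

Section 2 discusses earlier work and Section 3 states the problem. Section 4 presents the results, Section 5 works through an example, and Section 6 concludes. Proofs are in the Appendix.

## 2 Relation to Existing Literature

### 2.1 Fairness in Insurance Pricing

Averaging group-specific predictions with fixed weights is due to Pope and Sydnor (2011) and Lindholm et al. (2022). Recent work studies discrimination-insensitive premiums (Miao and Pesenti, 2026), multicalibration (Denuit et al., 2026), audits (Huang and Hooker, 2026), and the conflict between risk adequacy and anti-discrimination in tariff classification (Hansen et al., 2026). Our starting point is the protocol of Zhang et al. (2025). Our results concern the choice of features, so they do not contradict its risk bounds for fixed features.

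### 2.2 Manipulation of Fairness Criteria

Corbett-Davies et al. (2017) show that a score can be degraded to disadvantage a group while remaining calibrated. Aïvodji et al. (2019) study misleading explanations of unfair models. Melnychuk et al. (2024) bound the confounding bias caused by a given representation. We know of no earlier description of all the prices obtainable by varying the representation.

### 2.3 Specification Search and Noisy Data

The closest mathematical precedent is the ellipsoid of Chamberlain and Leamer (1976), which describes the estimates obtainable in one regression by varying a quadratic penalty. The one-group case of Theorem 4.1 is a function-space version of that ellipsoid. The new issue here is the coupling of several regressions that share their features but weight the population differently.

Our constructions use the equivalence between feature noise and ridge regularization (Bishop, 1995). Anchor conditions and loss correction come from the literature on label noise (Scott et al., 2013; Patrini et al., 2017).

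## 3 Pricing Framework and Problem Setup

### 3.1 Pricing Rules

Let $X$ denote the rating factors, $Y$ the claim, and $D\in\{1,\dots,K\}$ the sensitive attribute, with $K\ge2$. Write

$$e_k(x)=\mathbb P(D=k\mid X=x),\qquad q_k=\mathbb P(D=k),\qquad \mu_k(x)=\mathbb E[Y\mid X=x,D=k].$$

Throughout, $e_k>0$ almost surely, and $Y$ and each $\mu_k(X)$ are square integrable. A subscript $k$ on $\mathbb P$, $\mathbb E$ or $\mathrm{sd}$ means conditioning on $D=k$. We put $\bar\mu_k=\mathbb E_k\mu_k$ and $s_k=\mathrm{sd}_k(\mu_k)$.

**Definition 3.1.** Fix weights $p_k>0$ summing to one. The *unawareness price* is $m=\sum_ke_k\mu_k$, and the *discrimination-free price* is $h^*=\sum_kp_k\mu_k$.

### 3.2 Data Setting

The TTP holds a randomized response $S$. It equals $D$ with probability $\pi\in(1/K,1)$ and is otherwise uniform on the remaining values, independently of $(X,Y)$ given $D$. The insurer sends a finite feature vector $T=T(X,U)$, where $U$ is an independent uniform seed.

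Given a working value $\hat\pi\in(1/K,1]$, the TTP minimizes the corrected risk of Zhang et al. (2025),

$$\sum_k\mathbb E[W_kL(f_k,Y)],\qquad W_k=\frac{(K-1)\mathbf 1\{S=k\}-(1-\hat\pi)}{K\hat\pi-1}.$$

Averaging over $S$ shows that the $k$th score minimizes

$$\mathbb E\big[(\mathbf 1\{D=k\}-t)L(f_k,Y)\big],\qquad t=\frac{\pi-\hat\pi}{K\pi-1}.\tag{1}$$

The TTP returns $h_T=\sum_kp_kf_k$. A known noise rate corresponds to $t=0$.

Except in Section 4.4, the scores have the form $f_k=\ell^{-1}(\alpha_k+\beta_k^\top T)$. We consider three models:

- squared loss with the identity link $\ell$, and square-integrable features;
- Bernoulli deviance with the logit link;
- Poisson deviance with the log link.

In the last two, the features are bounded and each $\mu_k$ takes values in a compact subset of the domain of $\ell$. At $t=0$, the fitted scores exist, are almost surely unique, and are characterized by

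$$\mathbb E[e_k(\mu_k-f_k)v]=0\quad\text{for all }v\in\operatorname{span}(1,T).\tag{2}$$

### 3.3 Certification Problem

**Definition 3.2.** A *tariff* is a measurable real function $g(X)$. It is *certifiable* if $h_T=g(X)$ almost surely for some $T$. It is *approximately certifiable* if $h_{T_n}\to g(X)$ in probability for some sequence $T_n$.

The features may depend on the functions $e_k$ and $\mu_k$. They never use an individual's $D$, $S$ or $Y$.

## 4 Certifiable Tariffs

### 4.1 Certification with Known Noise Rates

Let $\mathcal A$ be the cone of $K\times K$ matrices $A$ such that, almost surely,

$$\sum_{k,j}e_k(X)A_{kj}z_kz_j\ge0\quad\text{for all }z\in\mathbb R^K.$$

For a vector of functions $F(X)$ in $\mathbb H=\prod_kL^2(\mathbb P_k)$, define

$$M_{kj}(F)=\mathbb E[e_k(\mu_k-F_k)F_j],$$

$$\mathcal C=\big\{F\in\mathbb H:\ \mathbb E_kF_k=\bar\mu_k\text{ for all }k,\ \ \langle A,M(F)\rangle\ge0\text{ for all }A\in\mathcal A\big\}.$$

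The inner product is entrywise. Terms with $A_{kj}=0$ are omitted, and the proof shows that the others are finite.

**Theorem 4.1.** *Consider squared loss and $t=0$. A tariff $g$ is approximately certifiable if and only if $g=\sum_kp_kF_k$ for some $F\in\mathcal C$. These tariffs form a convex set, and each can be approached using $K$ bounded features.*

The cone $\mathcal A$ lists the restrictions that the TTP enforces. It shrinks as the support of $(e_1,\dots,e_K)$ grows. For two groups, the restrictions can be written out.

**Corollary 4.2.** *Let $K=2$, and let $\sqrt{e_1/e_2}$ have essential infimum and supremum $0<r_-<r_+<\infty$. The inequalities defining $\mathcal C$ are equivalent to $M_{11},M_{22}\ge0$ and*

$$|M_{12}\pm r_-r_+M_{21}|\le(r_+\pm r_-)\sqrt{M_{11}M_{22}}\quad\text{for both signs.}$$

The next results use two assumptions, which are discussed in Appendix A.

**Assumption A** (Near-anchors). For every $k$, $\operatorname{ess\,sup}e_k=1$.

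**Assumption B** (Nondegeneracy). If the $K$ functions $e_k(\alpha_k+\beta_k\mu_k)$ coincide almost surely, then all the constants $\alpha_k,\beta_k$ are zero.

**Theorem 4.3.** *Consider any of the three models with $t=0$. Suppose Assumption A holds and no $\mu_k$ is constant. Then $g$ is approximately certifiable if and only if $g=\sum_kp_kF_k$, where each $F_k(X)$ takes values in the domain of $\ell$ and satisfies*

$$\mathbb E_k[\mu_k-F_k]=0,\qquad\mathbb E_k[(\mu_k-F_k)\ell(F_k)]\ge0.\tag{3}$$

**Remark 1.** The first condition says that the score is unbiased in its own group. The second says that it is not overconfident: shrinking its linear predictor would not reduce its loss in that group. No condition links different groups, and none limits the use of proxies as such.

**Corollary 4.4.** *Consider squared loss, $t=0$ and Assumption A. Put $\bar h=\sum_kp_k\bar\mu_k$.*

*(i) The approximately certifiable tariffs are exactly those of the form*

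$$g=\frac{h^*+\bar h}{2}+\sum_kp_ky_k,\qquad\mathbb E_ky_k=0,\quad\mathbb E_ky_k^2\le\frac{s_k^2}{4}.\tag{4}$$

*(ii) If $\mathbb E[\phi(X)^2/e_k]<\infty$ for all $k$, then*

$$\sup_T\mathbb E[\phi h_T]=\frac12\mathbb E[\phi(h^*+\bar h)]+\frac12\sum_kp_ks_k\,\mathrm{sd}_k\!\left(\frac{q_k\phi}{e_k}\right).$$

*(iii) If Assumption B also holds, every tariff in some $L^2(\mathbb P)$ ball around $h^*$ is approximately certifiable.*

**Remark 2.** Subject to the integrability condition, $\phi=1$ gives the largest average premium that the insurer can obtain. In that case $\mathrm{sd}_k(q_k/e_k)^2$ is the $\chi^2$ divergence of the law of $X$ from its law in group $k$. The choice $\phi=e_1/q_1-e_2/q_2$ gives the largest gap between two groups' average premiums.

### 4.2 Exact Certification

The constructions above use rare, large feature values, which a TTP might screen out. The next two results do not rely on such values, and they reproduce the target for almost every policyholder.

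**Theorem 4.5.** *Consider any of the three models with $t=0$ and bounded $\mu_k$. Put $z_0^*=1$ and $z_j^*=\ell(\mu_j)$. Suppose the $K$ functions $e_k\sum_{j=0}^Kc_{kj}z_j^*$ coincide almost surely only when $c=0$.*

*Then there are $\rho,C>0$ such that every $g$ with $\|g-h^*\|_\infty<\rho$ is certifiable by $K$ nonrandom features satisfying $\|T_j-z_j^*\|_\infty\le C\|g-h^*\|_\infty$.*

The rank condition requires an interaction between the attribute and the rating factors. We treat the additive case separately.

**Theorem 4.6.** *Consider squared loss, $t=0$, $K=2$ and $p_1=p_2=1/2$. Let*

$$\mu_1=c+a(X)+\gamma/2,\qquad\mu_2=c+a(X)-\gamma/2,\qquad Z=e_1-e_2.$$

*Suppose $(a,Z)$ and $(-a,-Z)$ have the same law, and put $m_0=m-c=a+\gamma Z/2$.*

*(i) For $\gamma\ne0$, the unawareness price is certifiable if and only if*

$$\big|\mathbb E[Zm_0(2-Z^2-\mathbb EZ^2)]\big|\le\mathrm{sd}(Z^2)\,\mathrm{sd}(Zm_0).\tag{5}$$

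*Two features then suffice: $m$ itself, and a linear combination of $Z^2$, $Zm_0$ and a random sign.*

*(ii) Under Assumption A, for any $\gamma$, the tariff $h^*+\lambda Z/2$ is approximately certifiable if and only if*

$$\mathbb E[(1-Z^2)(a+\lambda Z)^2]\le\operatorname{Var}(a\mid D=1).$$

**Remark 3.** The condition in (ii) does not involve $\gamma$. The insurer can obtain the same proxy surcharge even when the attribute has no effect on expected claims.

### 4.3 Certification with Unknown Noise Rates

When $\pi$ is unknown, the insurer supplies additional features $X^*$. The population version of the anchor estimator of Zhang et al. (2025) is

$$\hat\pi=\operatorname{ess\,sup}\,\mathbb P(S=j^*\mid X^*)$$

for a designated group $j^*$. Whether $X^*$ contains an anchor is thus up to the insurer.

**Theorem 4.7.** *Consider squared loss under Assumptions A and B. There is $t_0>0$ such that the following hold.*

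*(i) A single binary feature $X^*$ produces a value $t\in(0,t_0)$, which can be made arbitrarily small.*

*(ii) For every $t\in(0,t_0)$, every tariff $g$ and every $\delta>0$, there are $K$ bounded features for which each risk (1) is strictly convex in its coefficients and*

$$\mathbb P\big(h_T=g(X)\big)\ge1-\delta.$$

*(iii) For each $t\le0$, the outputs $h_T$ are bounded in probability, uniformly over $T$.*

**Remark 4.** Zhang et al. (2025) observe that underestimating $\pi$ can prevent training from converging. Part (ii) identifies a failure without that symptom: each population risk has a unique minimizer, and the insurer has chosen it.

### 4.4 Certification with Unrestricted Scores

Suppose now that $t=0$ and the TTP fits $f_k=\mathbb E[Y\mid T,D=k]$.

**Theorem 4.8.** *Let $K=2$, with $\mu_1,\mu_2$ bounded. The following are equivalent.*

*(a) The unawareness price is approximately certifiable.*

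*(b) Some function $\theta(X)\in[0,1]$ satisfies*

$$\mathbb E[\theta(e_1-p_1)\mid m]=0,\qquad\mathbb E[(1-\theta)e_1e_2(\mu_1-\mu_2)\mid m]=0.$$

*(c) The unawareness price is certifiable by $T=(m,B)$ for a binary feature $B$.*

*In particular, if $\mu_1>\mu_2$ almost surely, these statements hold if and only if $\mathbb P(D=1\mid m)=p_1$.*

**Remark 5.** Condition (b) splits each price level into two parts. One has the reference mix of groups, and in the other the price is calibrated for both groups. If one group is always riskier, unrestricted scores therefore return $m$ only when it already satisfies demographic parity. This does not imply that their output is close to $h^*$.

## 5 Worked Example

In Theorem 4.6, let $Z$ be uniform on $(-1,1)$. Let $a$ be bounded, symmetric and independent of $Z$, with variance $s^2>0$. Assumptions A and B hold. Squaring (5) gives

$$\left(\frac{8\gamma}{45}\right)^2\le\frac4{45}\left(\frac{s^2}{3}+\frac{\gamma^2}{45}\right),$$

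which simplifies to $|\gamma|\le s$. The unawareness price is thus certifiable exactly when the effect of the attribute is at most one standard deviation of the discrimination-free price.

For $s=\gamma=1$, the insurer can send

$$T_1=m,\qquad T_2=5Z^2+2aZ.$$

The TTP then fits $f_1=m+(7-T_2)/16$ and $f_2=m-(7-T_2)/16$, whose average is $m$. Sending $m$ alone would give $c+\frac{18}{19}(m-c)$. Most of the proxy effect therefore survives even this natural choice of feature, and the decoy removes the remaining correction.

For any $\gamma$, the tariff $h^*+\lambda Z/2$ is approximately certifiable exactly when $|\lambda|\le s\sqrt{5/2}$. With an estimated noise rate, Theorem 4.7 removes this limit. With a known rate and unrestricted scores, $m$ is not even approximately certifiable for $\gamma>0$, because $\operatorname{Cov}(m,Z)=\gamma/6\ne0$.

## 6 Conclusion

A premium can be discrimination-free relative to the submitted features and still carry the full proxy effect of the original rating factors. Under a known noise rate, we have described which restrictions the protocol enforces. Under an estimated rate and the conditions of Theorem 4.7, none remain. The results favor taking the noise rate from a source independent of the insurer, and auditing the transformation along with the fitted scores.

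Our analysis concerns population outputs and an informed insurer. We do not bound the sample size needed to carry out the constructions, which may be large when near-anchors are rare.

## A Deferred Discussion on Assumptions

Assumption A is a limiting form of the anchor condition, imposed on every group. Unlike an exact anchor region, it leaves each $\mu_k$ defined almost everywhere. For two groups, it holds if the log-odds of membership are unbounded in both directions.

Suppose the conditional law of $e_1/e_2$ given $(\mu_1,\dots,\mu_K)$ is almost surely nondegenerate. If $v_1,v_2$ are functions of these means, then $e_1v_1=e_2v_2$ forces $v_1=v_2=0$. Assumption B then holds whenever no $\mu_k$ is constant. Likewise, the rank condition of Theorem 4.5 holds whenever $1,\ell(\mu_1),\dots,\ell(\mu_K)$ are linearly independent.

## B Deferred Proofs

### B.1 Two Lemmas

Write $e_k^t=e_k-t$ and $\nu_k^t=e_k\mu_k-tm$, and let $\mathbf u_k$ be the $k$th unit vector. For squared loss, (1) equals $\mathbb E[e_k^tf_k^2-2\nu_k^tf_k]$ up to a constant. We use $\mathbb E[\,\cdot\mid X]$ for integration over the seed.

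**Lemma B.1.** *Let $F(X)\in\mathbb R^K$ be bounded, let $\Sigma(X)\succeq0$ take finitely many values, and let $\delta\in(0,1)$. There is a bounded $T$ with $\mathbb E[T\mid X]=F$ and $\mathbb P(T\ne F)\le\delta$ whose $k$th squared-loss risk is, up to a constant,*

$$\mathbb E\big[e_k^t(\alpha+\beta^\top F)^2-2\nu_k^t(\alpha+\beta^\top F)\big]+\beta^\top\Lambda_k\beta,\qquad\Lambda_k=\mathbb E[e_k^t\Sigma].\tag{6}$$

*Proof.* Use the seed to draw, independently, a Bernoulli($\delta$) variable $B$ and a uniform sign vector $\varepsilon\in\{\pm1\}^K$. Set $T=F+\delta^{-1/2}B\,\Sigma^{1/2}\varepsilon$. Given $X$, it has mean $F$ and covariance $\Sigma$. Expanding the square gives (6). ∎

**Lemma B.2.** *Let $v_{ki}(X)$ be finitely many integrable functions. Suppose the $K$ sums $\sum_ic_{ki}v_{ki}$ coincide almost surely only when $c=0$. Then there is a finite-dimensional space $\mathcal N$ of bounded functions $d(X)\in\mathbb R^K$ with $p^\top d=0$ on which $d\mapsto(\mathbb E[d_kv_{ki}])_{k,i}$ is a bijection onto the space of all arrays.*

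*Proof.* Consider the map on all bounded $d$ with $p^\top d=0$. If $c$ annihilates its range, then the vector $(\sum_ic_{ki}v_{ki})_k$ is almost surely parallel to $p$. Applying the hypothesis to $c_{ki}/p_k$ gives $c=0$. The map is therefore onto, and we take the span of preimages of a basis. ∎

### B.2 Theorem 4.1 Proof

**Step 1: The set $\mathcal C$ is closed and convex.** For $A\in\mathcal A$ and $j\ne k$, positivity of the quadratic form gives

$$(e_kA_{kj}+e_jA_{jk})^2\le4e_je_kA_{jj}A_{kk}.$$

If $e_k/e_j$ is essentially unbounded, dividing by $e_k^2$ shows that $A_{kj}=0$. Thus only entries with $e_k/e_j$ essentially bounded occur in $\langle A,M(F)\rangle$. By Cauchy–Schwarz, these entries are finite and continuous on $\mathbb H$. The quadratic part of $F\mapsto\langle A,M(F)\rangle$ is nonpositive, so this function is concave. The claim follows.

**Step 2: Every fit gives an element of $\mathcal C$.** Let $f$ be the fitted scores for some $T$, and put $F=\mathbb E[f\mid X]$. Equation (2) with $v=1$ gives the mean conditions. With $v=f_j$, it gives

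$$M_{kj}(F)=\mathbb E[e_k(f_k-F_k)(f_j-F_j)].$$

Hence $\langle A,M(F)\rangle\ge0$ for all $A\in\mathcal A$.

**Step 3: Every element of $\mathcal C$ can be approached.** Let $\mathcal K$ be the convex cone of matrices $\mathbb E[\operatorname{diag}(e)\Sigma]$, with $\Sigma$ as in Lemma B.1. Testing with $\Sigma=\mathbf 1_Gzz^\top$, for events $G$ and rational $z$, shows that its dual cone is $\mathcal A$. Therefore

$$\operatorname{dist}(M,\mathcal K)=\max_{A\in\mathcal A,\ \|A\|\le1}\big(-\langle A,M\rangle\big).$$

Fix $F\in\mathcal C$. By truncating and recentering, choose bounded $F^n\to F$ in $\mathbb H$ that satisfy the mean conditions. Step 1 gives $\operatorname{dist}(M(F^n),\mathcal K)\to0$. Choose positive $\eta_n\to0$ and $\Sigma_n$ with

$$\big\|M(F^n)-\mathbb E[\operatorname{diag}(e)\Sigma_n]\big\|\le\eta_n.$$

Apply Lemma B.1 to $F^n$ and $\Sigma_n+\eta_nI$, with $\delta_n\to0$. Then $\Lambda_k\succeq\eta_nq_kI$. The risk at $(\alpha,\mathbf u_k+b)$ minus the risk at $(0,\mathbf u_k)$ equals

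$$\mathbb E[e_k(\alpha+b^\top F^n)^2]+b^\top\Lambda_kb+2b^\top r,$$

where $r=\Lambda_k\mathbf u_k-M_{k\cdot}(F^n)^\top$ has norm at most $2\eta_n$. At the minimizer this difference is nonpositive, so

$$\mathbb E[e_k(\alpha+b^\top F^n)^2]\le4\eta_n\|b\|-\eta_nq_k\|b\|^2\le4\eta_n/q_k.$$

The fitted scores $f^n$ therefore satisfy $\mathbb E[f^n\mid X]\to F$ in $\mathbb H$. They equal their conditional means with probability at least $1-\delta_n$. Since each $e_k$ is positive, $h_{T_n}\to p^\top F$ in probability.

**Step 4: There are no other limits.** Suppose $h_{T_n}\to g$ in probability, and pass to an almost surely convergent subsequence. Each $f_k^n$ is a projection of $\mu_k$. It is therefore bounded in $L^2(\mathbb P_k)$ as a function of $(X,U)$.

By weak compactness and Mazur's lemma, some convex combinations of $\{f^i:i\ge n\}$ converge in these norms to a limit $f$. Along a subsequence they converge almost surely, so $p^\top f=g$. Steps 1 and 2 give $F=\mathbb E[f\mid X]\in\mathcal C$, and $p^\top F=g$. ∎

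### B.3 Corollary 4.2 Proof

After division by $e_2$, the condition defining $\mathcal A$ is affine in $e_1/e_2$. It need only be checked at the endpoints. Hence $\mathcal A$ is the dual of the cone of matrices

$$M=\operatorname{diag}(r_-^2,1)\Sigma_-+\operatorname{diag}(r_+^2,1)\Sigma_+,\qquad\Sigma_\pm\succeq0.$$

The off-diagonal entries $x_\pm$ of $\Sigma_\pm$ are determined by

$$M_{12}\pm r_-r_+M_{21}=(r_+\pm r_-)(r_+x_+\pm r_-x_-).$$

Suitable diagonal entries exist exactly when $M_{11},M_{22}\ge0$ and

$$r_-|x_-|+r_+|x_+|\le\sqrt{M_{11}M_{22}}.$$

Necessity follows from Cauchy–Schwarz. For sufficiency, divide both $M_{11}$ and $M_{22}$ between the two summands in proportion to $r_\pm|x_\pm|$, or arbitrarily if both vanish.

These conditions are the stated inequalities. They describe a closed convex cone, which is consequently the dual of $\mathcal A$. ∎

### B.4 Theorem 4.3 Proof

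Under Assumption A, every ratio $e_k/e_j$ with $j\ne k$ is unbounded. By Step 1 of B.2, $\mathcal A$ consists of the nonnegative diagonal matrices. This proves the result for squared loss. We turn to the other two models.

**Step 1: Necessity.** Put $\Gamma_k(v)=(\mu_k-v)\ell(v)$. For the log link this is $\mu_k\log v-v\log v$. For the logit link it is the binary entropy of $v$ plus $\mu_k\log v+(1-\mu_k)\log(1-v)$. In both cases it is concave, uniformly bounded above, and tends to $-\infty$ at the ends of its domain.

By (2), every fit satisfies $\mathbb E_kf_k=\bar\mu_k$ and $\mathbb E_k\Gamma_k(f_k)=0$. The fits are uniformly integrable under $\mathbb P_k$. Indeed, they are bounded in the logistic case, and $-\Gamma_k$ grows superlinearly in the Poisson case.

Repeat Step 4 of B.2 in $L^1$, using the Dunford–Pettis theorem. We obtain a limit $f$ with $p^\top f=g$ and the correct means. Concavity and Fatou's lemma give $\mathbb E_k\Gamma_k(f_k)\ge0$. Jensen's inequality then gives (3) for $F=\mathbb E[f\mid X]$.

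**Step 2: Reduction to strict inequalities.** The function $F_k^0=(\mu_k+\bar\mu_k)/2$ has the correct mean, and

$$\mathbb E_k\Gamma_k(F_k^0)=\tfrac12\operatorname{Cov}_k(\mu_k,\ell(F_k^0))>0.$$

Given $F$ satisfying (3), mix it with $F^0$, giving $F^0$ a small weight. In the Poisson case, also truncate from above and add a constant to restore the mean. Dominated convergence applies because (3) makes $F_k\log^+F_k$ integrable.

It thus suffices to treat $F$ with values in a compact subset of the domain and with strict inequalities in (3).

**Step 3: Separation.** Fix $\delta\in(0,1)$. Let $\mathcal T$ be the set of bounded $K$-dimensional features with $\mathbb P(T\ne\ell(F))\le\delta$. With $T_0=1$, define

$$\Psi_{kj}(T)=\mathbb E[e_k(\mu_k-\ell^{-1}(T_k))T_j],\qquad0\le j\le K.$$

If $\Psi(T)=0$, then (2) gives $f_k=\ell^{-1}(T_k)$, so $h_T=p^\top F$ with probability at least $1-\delta$.

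The set $\Psi(\mathcal T)$ is convex, because the seed can choose between two feature maps. Suppose it omits zero. Then some array $A\ne0$ satisfies $\langle A,\Psi(T)\rangle\ge0$ throughout $\mathcal T$.

Fix distinct groups $j,k$ and a set $G$. On the event $\{X\in G,\ U\le\delta\}$, replace $\ell(F)$ by

$$T_j=-\tau,\qquad T_k=\ell(\mu_k-\sigma),\qquad T_i=\ell(\mu_i)\quad(i\ne j,k),$$

where $|\sigma|$ is small. As $\tau\to\infty$,

$$\langle A,\Psi(T)\rangle=-\tau\delta\,\mathbb E[\mathbf 1_G(A_{jj}e_j\mu_j+\sigma A_{kj}e_k)]+O(1).$$

The expectation must therefore be nonpositive. Taking $\sigma=0$ gives $A_{jj}\le0$. Next take $G=\{e_k>1-\eta\}$, divide by its probability, and let $\eta\to0$. Using both signs of $\sigma$ gives $A_{kj}=0$.

At $T=\ell(F)$, the strict inequalities in (3) now force every $A_{kk}=0$. Finally, changing one $F_k$ slightly in either direction on $\{U\le\delta\}$ forces $A_{k0}=0$. This contradicts $A\ne0$. ∎

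### B.5 Corollary 4.4 Proof

Write $F_k=(\mu_k+\bar\mu_k)/2+y_k$. The mean condition becomes $\mathbb E_ky_k=0$, and then

$$\mathbb E_k[(\mu_k-F_k)F_k]=s_k^2/4-\mathbb E_ky_k^2.$$

Since $\mathcal A$ consists of the nonnegative diagonal matrices, Theorem 4.1 gives (i).

For (ii), the functional $F\mapsto\sum_kp_k\mathbb E_k[F_kq_k\phi/e_k]$ is continuous on $\mathbb H$. At $F=\mathbb E[f\mid X]$ it equals $\mathbb E[\phi h_T]$. Such $F$ are dense in $\mathcal C$ by Steps 2 and 3 of B.2. Maximizing over each $y_k$ by Cauchy–Schwarz gives the formula.

For (iii), put $\Delta=g-h^*$. Apply Lemma B.2 to the functions $e_k$ and $e_k\mu_k$. It gives $d$ with $p^\top d=0$, $\|d\|_\infty\le C\|\Delta\|_2$, and

$$\mathbb E[e_k(\Delta+d_k)]=0,\qquad\mathbb E[e_k\mu_k(\Delta+d_k)]=-\|\Delta\|_2.$$

Then $F_k=\mu_k+\Delta+d_k$ satisfies the mean conditions and $p^\top F=g$. Moreover, $M_{kk}(F)\ge\|\Delta\|_2-C'\|\Delta\|_2^2$, which is nonnegative for small $\|\Delta\|_2$. ∎

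### B.6 Theorem 4.5 Proof

Take $\mathcal N$ from Lemma B.2 for the functions $e_kz_j^*$. For small $(\Delta,d)\in L^\infty\times\mathcal N$, set

$$T_0=1,\qquad T_j=\ell(\mu_j+\Delta+d_j),\qquad\Phi_{kj}(\Delta,d)=\mathbb E[e_k(\Delta+d_k)T_j].$$

The map $\Phi$ is continuously differentiable and vanishes at the origin. Its derivative in $d$ there is the bijection of Lemma B.2. The implicit function theorem gives a solution of $\Phi(\Delta,d)=0$ with $\|d\|_\infty\le C\|\Delta\|_\infty$ for every small $\Delta$.

By (2), the features $T_1,\dots,T_K$ produce the fit $f_k=\mu_k+\Delta+d_k$. Hence $h_T=h^*+\Delta$. The bound on the features follows because $\ell$ is locally Lipschitz. ∎

### B.7 Theorem 4.6 Proof

Since the regressions contain intercepts, we may take $c=0$. Symmetry gives $q_1=q_2=1/2$, $\bar h=0$ and $s_1=s_2$.

**Step 1: The normal equations.** If $h_T=m$, write $f_1=m+\gamma w/2$ and $f_2=m-\gamma w/2$. Both $m$ and $w$ lie in $\operatorname{span}(1,T)$. With $b=1-Z^2$,

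$$e_1(\mu_1-f_1)=\frac\gamma4[b-(1+Z)w],\qquad e_2(\mu_2-f_2)=\frac\gamma4[-b+(1-Z)w].$$

Equation (2) therefore implies

$$\mathbb E[Zwv]=0,\qquad\mathbb E[(b-w)v]=0,\qquad v\in\{1,m,w\}.\tag{7}$$

Conversely, if a square-integrable $w$ satisfies (7), then $T=(m,w)$ certifies $m$.

**Step 2: Solving them.** Put $w=(b+\mathbb Eb)/2+y$ and $\kappa=\mathbb E[Zm(b+\mathbb Eb)]$. The three equations $\mathbb E[b-w]=\mathbb E[(b-w)w]=\mathbb E[Zmw]=0$ are equivalent to

$$\mathbb Ey=0,\qquad\mathbb Ey^2=\tfrac14\operatorname{Var}(Z^2),\qquad\operatorname{Cov}(y,Zm)=-\kappa/2.$$

Cauchy–Schwarz shows that (5) is necessary. If (5) holds, these equations are solved by

$$y=-\frac{\kappa\,(Zm-\mathbb E[Zm])}{2\operatorname{Var}(Zm)}+\sigma\varepsilon,\qquad4\sigma^2=\operatorname{Var}(Z^2)-\frac{\kappa^2}{\operatorname{Var}(Zm)},$$

where $\varepsilon$ is a random sign. The fractions are read as zero if $\operatorname{Var}(Zm)=0$.

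This $w$ is unchanged under $(a,Z)\mapsto(-a,-Z)$. The other three equations in (7) then have odd integrands, so they also hold. This proves (i).

**Step 3: Approximate certification.** By (4), the tariff in (ii) requires $y_1+y_2=R$, where $R=a+\lambda Z$. Any such representation satisfies

$$\mathbb E[e_1e_2R^2]\le\mathbb E[e_1y_1^2+e_2y_2^2]\le s_1^2/4.$$

Conversely, take $y_1=e_2R$ and $y_2=e_1R$. Symmetry gives $\mathbb E_ky_k=0$ and $\mathbb E_ky_k^2=\mathbb E[e_1e_2R^2]$. Since $4e_1e_2=1-Z^2$ and $s_1^2=\operatorname{Var}(a\mid D=1)$, part (ii) follows. ∎

### B.8 Theorem 4.7 Proof

**Step 1: Choosing the noise estimate.** By Assumption B and Lemma B.2, the map

$$d\mapsto\big(\mathbb E[e_k^td_k],\ \mathbb E[\nu_k^td_k]\big)_{k\le K}$$

is a bijection from some space $\mathcal N$ onto $\mathbb R^{2K}$ at $t=0$. By continuity it remains so for $0<t<t_0$, where we take $t_0\le\min_kq_k\le1/K$.

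For $X^*=\mathbf 1\{e_{j^*}>1-\eta\}$, the anchor estimator gives

$$t=\frac{1-\mathbb E[e_{j^*}\mid X^*=1]}{K-1}\in(0,\eta).$$

Here Assumption A ensures $\mathbb P(X^*=1)>0$, and $t>0$ because $e_{j^*}<1$ almost surely. This proves (i).

**Step 2: Choosing the scores.** Fix $t\in(0,t_0)$. After changing $g$ on an event of probability at most $\delta/2$, we may assume it is bounded. By Step 1, choose $F_k=g+d_k$, with $d\in\mathcal N$, such that

$$\mathbb E[e_k^tF_k]=\mathbb E\nu_k^t,\qquad\mathbb E[\nu_k^tF_k]=\frac{(\mathbb E\nu_k^t)^2}{q_k-t}+1.$$

Then $p^\top F=g$.

**Step 3: Choosing the penalties.** Let $\Lambda_k$ be the symmetric matrix whose $k$th row is

$$(\Lambda_k)_{kj}=\mathbb E[(\nu_k^t-e_k^tF_k)F_j].$$

Outside row and column $k$, let it equal $\tau$ times the identity. The gradient of (6) then vanishes at $(0,\mathbf u_k)$. Half of its Hessian, restricted to the coordinates $(\alpha,\beta_k)$, is

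$$\begin{pmatrix}q_k-t&\mathbb E\nu_k^t\\ \mathbb E\nu_k^t&\mathbb E[\nu_k^tF_k]\end{pmatrix}.$$

This block is positive definite, since its first entry and its determinant both equal $q_k-t>0$. Increasing $\tau$ adds a multiple of the identity to the complementary block and changes nothing else. By the Schur complement criterion, the full Hessian is positive definite for large $\tau$.

**Step 4: Realizing the penalties.** Put $G_l=\{e_l>1-\eta\}$ and $V_{kl}=\mathbb E[e_k^t\mid G_l]$. As $\eta\to0$,

$$V\to I-t\mathbf 1\mathbf 1^\top,\qquad V^{-1}\to I+\frac{t}{1-Kt}\mathbf 1\mathbf 1^\top.$$

Because $0<t<1/K$, we can fix $\eta$ so that every entry of $V^{-1}$ is positive. Define $\Sigma_l=\sum_k(V^{-1})_{lk}\Lambda_k$. This is a fixed matrix plus $\tau$ times a diagonal matrix whose $j$th entry is $\sum_{k\ne j}(V^{-1})_{lk}>0$. Hence $\Sigma_l\succ0$ for large $\tau$. Set

$$\Sigma(X)=\sum_l\frac{\mathbf 1_{G_l}}{\mathbb P(G_l)}\Sigma_l.$$

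Then $\mathbb E[e_k^t\Sigma]=\Lambda_k$. Apply Lemma B.1 with exceptional probability $\delta/2$. By Step 3, the unique fit is $f_k=T_k$. Thus $h_T=g$ whenever $T=F$, which proves (ii).

**Step 5: Overestimation.** For $t\le0$, the weights in (1) are nonnegative, and $f_k$ is a weighted projection of $Y$. Therefore $\mathbb E[e_kf_k^2]\le(1+|t|)\mathbb EY^2$. For $R>0$,

$$\mathbb P(|f_k|>R)\le\mathbb P(e_k<1/R)+\frac{(1+|t|)\mathbb EY^2}{R}.$$

The right side tends to zero as $R\to\infty$ and does not depend on $T$. This proves (iii). ∎

### B.9 Theorem 4.8 Proof

**Step 1: An identity.** Put $z=e_1-p_1$ and $b=e_1(\mu_1-m)=e_1e_2(\mu_1-\mu_2)$. A tilde denotes conditional expectation given $T$. We have

$$h_T-\tilde m=-\tilde z(f_1-f_2),\qquad\tilde e_1\tilde e_2(f_1-f_2)=\mathbb E[e_1(\mu_1-\tilde m)\mid T].$$

Combining these gives

$$\tilde e_1\tilde e_2(h_T-\tilde m)=-\tilde z\big(\tilde b+\mathbb E[e_1(m-\tilde m)\mid T]\big).\tag{8}$$

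**Step 2: Sufficiency.** Given (b), let $B=\mathbf 1\{U\le\theta(X)\}$ and $T=(m,B)$. Then $\tilde m=m$. Also $\tilde z=0$ on $\{B=1\}$ and $\tilde b=0$ on $\{B=0\}$. Equation (8) gives (c), which implies (a).

**Step 3: Necessity.** Since $h_T$ is a function of $T$, equation (8) gives

$$\mathbb E|\tilde z\tilde b|\le\mathbb E|h_T-\tilde m|+\mathbb E|m-\tilde m|\le3\,\mathbb E|h_T-m|.$$

Under (a), the right side tends to zero along some sequence $T_n$, because the outputs are uniformly bounded. For these features put $B_n=\mathbf 1\{|\tilde z|\le|\tilde b|\}$. Then

$$\mathbb E[B_n|\tilde z|]+\mathbb E[(1-B_n)|\tilde b|]\le\big(\mathbb E|\tilde z\tilde b|\big)^{1/2}\to0.$$

Pass to a subsequence on which $\mathbb E[B_n\mid X]$ converges weakly in $L^2$ to some $\theta\in[0,1]$. For every bounded Lipschitz $\phi$,

$$\mathbb E[\theta z\phi(m)]=\lim_n\mathbb E[B_nz\phi(h_{T_n})]=\lim_n\mathbb E[B_n\tilde z\phi(h_{T_n})]=0.$$

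The same argument gives $\mathbb E[(1-\theta)b\phi(m)]=0$, which proves (b).

Finally, if $\mu_1>\mu_2$ almost surely, then $b>0$. The second equation in (b) forces $\theta=1$, and the first becomes $\mathbb P(D=1\mid m)=p_1$. ∎
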